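\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\X}{\bar X}
\newcommand{\ve}{\varepsilon}
\newcommand{\law}{\operatorname{law}}

\begin{document}

\title[Accuracy of consensus-based optimization]{The sharp accuracy of the limit point\\ in consensus-based global optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well the limit of the mean-field consensus-based optimization dynamics approximates a nondegenerate global minimizer. In dimension $d\ge2$, and for fixed drift and noise parameters with $2\lambda>(d-1)\sigma^2$, consensus forms exponentially fast for all large inverse temperatures $\alpha$. The error of the limit point is polynomially smaller than the Laplace scale $\alpha^{-1/2}$ and is governed by an explicit exponent $\gamma>0$. If $\gamma<1$, it is at most $\alpha^{-(1+\gamma)/2+o(1)}$, and this bound is attained. If $\gamma>1$, it equals $\xi/\alpha+o(1/\alpha)$, where $\xi$ is an explicit vector that depends only on the cost function.
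\end{abstract}

\maketitle

\section{Introduction}

Many derivative-free methods for global optimization let a population of agents explore a cost function $f\colon\R^d\to\R$ and share the values they find. Consensus-based optimization (CBO), introduced by Pinnau, Totzeck, Tse and Martin \cite{PTTM}, is a method of this kind that lends itself to analysis. Each agent is pulled towards a weighted mean of the population, and is perturbed by a noise proportional to its distance from that mean. In the limit of many agents \cite{GHV,HQ} one obtains the nonlinear process
\begin{subequations}\label{eq:cbo}
\begin{gather}
d\X_t=-\lambda(\X_t-m_f[\rho_t])\,dt+\sigma|\X_t-m_f[\rho_t]|\,dW_t,\\
m_f[\rho_t]=\frac{\int x\,e^{-\alpha f}\,d\rho_t}{\int e^{-\alpha f}\,d\rho_t},\qquad \rho_t=\law(\X_t),
\end{gather}
\end{subequations}
with $\lambda,\sigma,\alpha>0$. When $\rho_t$ converges to a Dirac mass $\delta_{\tilde x_\alpha}$, the point $\tilde x_\alpha$ is the output of the method. We are interested in its distance from the global minimizer $x_*$. If $x_*$ is nondegenerate, the weight $e^{-\alpha f}$ is concentrated within a distance of order $\alpha^{-1/2}$ from it. We call this length the \emph{Laplace scale}.

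The first convergence theorem for \eqref{eq:cbo} is due to Carrillo, Choi, Totzeck and Tse \cite[Theorems 4.1 and 4.2]{CCTT}. It gives exponential concentration, and places $\tilde x_\alpha$ in any prescribed neighborhood of $x_*$, under conditions that tie $\lambda$ to $\alpha$ and to the initial variance. No rate in $\alpha$ is given. Under conditions of a similar type, Ha, Jin and Kim \cite{HJK} bound the essential infimum of the optimality gap of a particle scheme with common noise by $O(\log\alpha/\alpha)$. This corresponds to the Laplace scale up to a logarithm. Fornasier, Klock and Riedl \cite{FKR} assume $2\lambda>d\sigma^2$ and $x_*\in\operatorname{supp}\rho_0$, and prove that any prescribed accuracy is reached in finite time for large $\alpha$. The support condition is relaxed in \cite{FS,Sun}. These last results do not describe the limit $t\to\infty$; see the discussion in \cite{BDP,FHKM}.

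Infinite time horizons have been treated for modified dynamics in which the noise does not vanish \cite{BDP,FHKM,HKS}. In particular, Bianchi, Dragomir and Priser \cite{BDP} obtain an $L^2$ error of order $\alpha^{-1/2}$, and they regard this order as the one to be expected of the original method too. Estimates of order $1/\alpha$ for weighted means appear in \cite{BDP}, and for the steady state of a related model in \cite{Sh}. They come from the classical Laplace method. That method cannot be applied to the limit of \eqref{eq:cbo}, because $\rho_t$ itself contracts through the Laplace scale, and the limit point is selected during this passage.

We show that for $d\ge2$ the original dynamics is more accurate than the Laplace scale, and we compute by how much. Choose orthonormal coordinates in which $H=\nabla^2f(x_*)=\operatorname{diag}(h_1,\dots,h_d)$ with $0<h_1\le\dots\le h_d$. Put
\[
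\ell=\frac{\lambda}{\sigma^2},\qquad \mu=\ell-\frac{d-2}2,\qquad \nu=\frac{d-1}2,\qquad w_0(y)=e^{-y\cdot Hy/2},
\]
and let $P(y)=\frac16\nabla^3f(x_*)[y,y,y]$. For $0<q\le d$ define
\begin{equation}\label{eq:beta}
\beta_i(q)=\frac{h_i\int y_i^2\,w_0\,|y|^{q-d}dy}{\int w_0\,|y|^{q-d}dy},\qquad
\xi_i=-\frac{\int y_iP\,w_0\,|y|^{-d}dy}{h_i\int y_i^2\,w_0\,|y|^{-d}dy},
\end{equation}
and set $\beta_i(0)=0$ and $\beta_i(q)=1$ for $q>d$. The exponent of the problem is
\begin{equation}\label{eq:gamma}
\gamma=\int_0^\infty\frac{\Lambda(q)}{(\mu+q)^2}\,dq>0,\qquad \Lambda(q)=\min\{\nu,(\ell+q)\beta_1(q)\}.
\end{equation}
Suppose that $2\lambda>(d-1)\sigma^2$ and that $\rho_0$ has, near $x_*$, a positive H\"older continuous density. We prove that consensus forms for all large $\alpha$, at an exponential rate independent of $\alpha$ (Theorem~\ref{thm:conc}). Our main result, Theorem~\ref{thm:main}, states that
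\[
|\tilde x_\alpha-x_*|\le\alpha^{-\frac{1+\gamma}2+o(1)}\quad\text{if }\gamma\le1,\qquad\quad
\tilde x_\alpha=x_*+\frac{\xi}{\alpha}+o\Big(\frac1\alpha\Big)\quad\text{if }\gamma>1.
\]
For $\gamma<1$ the first bound is an equality when, for instance, $\rho_0$ is uniform on a generic ball containing $x_*$. Both cases occur within the usual range $2\lambda>d\sigma^2$. To our knowledge, these are the first error estimates below the Laplace scale for the limit of \eqref{eq:cbo}, and the first matching lower bound. The price is a stronger hypothesis at $x_*$ than in \cite{CCTT,FKR}. Away from $x_*$ we need no smoothness.

In Section~\ref{sec:rep} we realize the noise by random dilations and rotations, so that $\rho_t$ becomes a mixture of affine images of $\rho_0$. This is a form of the classical skew-product decomposition, and it provides a linear structure like the one used for common noise in \cite{HJK}. In Section~\ref{sec:evol} we derive a Volterra equation for the consensus point, using Lindeberg's replacement argument and Cram\'er's exponential tilting \cite{DZ}. The equation displays two rates. Rotations erase the asymmetry of $\rho_0$ at rate $\nu$, while a displacement of the consensus point in direction $i$ is corrected at rate $(\ell+q)\beta_i(q)$. Here $q$ decreases to zero as the population collapses. The slowest of these rates enters \eqref{eq:gamma}. The theorems are proved in Section~\ref{sec:large}.

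\section{Representation of the Mean-field Process}\label{sec:rep}

The following hypotheses are in force throughout.

\begin{assumption}\label{ass}
\begin{enumerate}
\item The function $f$ is continuous, and $\inf_{|x-x_*|\ge s}f(x)>f(x_*)$ for every $s>0$. It is of class $\mathcal C^4$ near $x_*$, and $H$ is positive definite.
\item The measure $\rho_0$ has a finite second moment. Near $x_*$ it has a density, also denoted by $\rho_0$, with $\rho_0(x_*)>0$ and $|\rho_0(x)-\rho_0(x_*)|\le C|x-x_*|^b$ for some $b\in(0,1]$.
\item We have $d\ge2$ and $2\lambda>(d-1)\sigma^2$, that is, $\ell>\nu$.
\end{enumerate}
\end{assumption}

By a solution we mean a process that satisfies \eqref{eq:cbo} on $[0,\infty)$ with $t\mapsto m_f[\rho_t]$ continuous. Existence and uniqueness are proved in \cite[Section 3]{CCTT} and \cite{GHV} under further global conditions on $f$ and $\rho_0$. We do not use those conditions, and our statements apply to every solution.

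Since $\mu>1/2$, we may fix $r\in(1,2]$ with $\kappa:=\mu-r/2>0$. The letters $c,C$ denote positive constants independent of $\alpha$ and $t$. All assertions are made for sufficiently large $\alpha$.

\begin{lemma}\label{lem:beta}
Each $\beta_i$ is continuous and nondecreasing. On $[0,d]$ we have $cq\le\beta_1(q)\le\beta_i(q)\le\min\{1,q\}$. In particular, there is a unique $q_0\in(0,d)$ with $(\ell+q_0)\beta_1(q_0)=\nu$, and $\nu/(\mu+d)\le\gamma\le\nu/\mu$.
\end{lemma}
\begin{proof}
In polar coordinates,
\[
\beta_i(q)=q\,\frac{\int_{\Sp}h_i\theta_i^2(\theta\cdot H\theta)^{-q/2-1}d\theta}{\int_{\Sp}(\theta\cdot H\theta)^{-q/2}d\theta}.
\]
This gives continuity on $[0,d]$, $\beta_i(q)\ge cq$ and $\sum_i\beta_i(q)=q$. Clearly $\beta_i(d)=1$. For $0<q<d$, write $|y|^{q-d}$ as a multiple of $\int_0^\infty u^{(d-q)/2-1}e^{-u|y|^2/2}du$. Then $\beta_i(q)$ is the mean of $h_i/(h_i+u)$ under the probability density proportional to $u^{(d-q)/2-1}\det(H+uI_d)^{-1/2}$ on $(0,\infty)$. Hence $\beta_1\le\beta_i\le1$ and $\beta_i'(q)=-\frac12\operatorname{Cov}\big(h_i/(h_i+u),\log u\big)\ge0$.
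\end{proof}

\subsection{Rescaling}
We may take $x_*=0$ and $f(x_*)=0$. Set
\[
\ve=\alpha^{-1/2},\qquad L=\log(1/\ve),\qquad Y_t=\X_{t/\sigma^2}/\ve,\qquad w(y)=\exp(-\ve^{-2}f(\ve y)).
\]
With a new Brownian motion, \eqref{eq:cbo} becomes
\begin{equation}\label{eq:Y}
dY_t=-\ell(Y_t-m_t)\,dt+|Y_t-m_t|\,dW_t,\qquad m_t\,\E w(Y_t)=\E[Y_tw(Y_t)].
\end{equation}
Let $w_1=-Pw_0$. Taylor's formula near $0$, and the positive lower bound for $f$ elsewhere, give
\begin{equation}\label{eq:w}
|w(y)-w_0(y)-\ve w_1(y)|\le C\ve^2e^{-c|y|^2}+Ce^{-c/\ve^2}.
\end{equation}
Moreover $0<w\le1$, and on $\{|y|\le2\}$ the function $w$ is Lipschitz and bounded away from zero, uniformly in $\ve$. We write $\langle y\rangle=(1+|y|^2)^{1/2}$ and $\chi(y)=\langle y\rangle^{-d-1}$.

\subsection{The affine flow}
Let $B$ be a real Brownian motion, and let $\Omega$ be a skew-symmetric matrix whose entries above the diagonal are real Brownian motions. All of these are independent of each other and of $Y_0$. Put $\Xi_t=(B_t-\ell t)I_d+\Omega_t$. For $t\ge s$ consider the It\^o equations
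\[
dA_{s,t}=d\Xi_t\,A_{s,t},\quad A_{s,s}=I_d,\qquad\quad dD_{s,t}=d\Xi_t\,(D_{s,t}-m_t),\quad D_{s,s}=0.
\]
We omit the index $s$ when $s=0$. Since $d\Omega\,d\Omega=-(d-1)I_d\,dt$, It\^o's formula gives
\[
A_{s,t}=R_{s,t}U_{s,t},\qquad R_{s,t}=e^{-\mu(t-s)+B_t-B_s},
\]
where $dU=d\Omega\,U-\nu U\,dt$. Thus $U$ is a Brownian motion on $SO(d)$ independent of $B$.

For $z\in\R^d$, the covariance of $z\,dB+d\Omega\,z$ is $zz^\top dt+(|z|^2I_d-zz^\top)\,dt=|z|^2I_d\,dt$. Hence $A_tY_0+D_t$ solves the martingale problem of the equation in \eqref{eq:Y}, with $m$ regarded as given. The coefficients are Lipschitz, so this process has the law of $Y$. We may therefore assume that
\begin{equation}\label{eq:flow}
Y_t=A_{s,t}Y_s+D_{s,t},\qquad 0\le s\le t.
\end{equation}

The generator of $U$ is half the Casimir operator of $SO(d)$. Its eigenvalues are the numbers $-\frac12\sum_jl_j(l_j+d-2j)$, where $(l_j)$ runs over the highest weights; see for example \cite{Mel}. The spectral gap is therefore $\nu$, attained at $(1,0,\dots,0)$. As the heat kernel at time $1$ is square integrable, we obtain
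\begin{equation}\label{eq:mix}
\|\law(U_{s,t})-\mathrm{Haar}\|_{TV}\le Ce^{-\nu(t-s)}.
\end{equation}

Given a time horizon $t$ and $q\in\R$, let $\PP^q$ be the probability measure with density $R_t^{-q}/\E R_t^{-q}$. We denote its expectation by $\E^q$ and its $L^p$ norm by $\|\cdot\|_{p,q}$, and we write $\|\cdot\|_p$ if $q=0$. Under $\PP^q$ the process $B$ has drift $-q$. The flow thus keeps its form, with $\ell+q$ and $\mu+q$ in place of $\ell$ and $\mu$.

\begin{lemma}\label{lem:mom}
For $q\in[0,d+1]$ and $1\le p\le r+q$,
\[
\|R_{s,t}\|_{p,q}\le e^{-\kappa(t-s)},\qquad \|D_{s,t}\|_{p,q}\le C\sup\nolimits_{[s,t]}|m|.
\]
Furthermore, let $a\in\R^d$, $\vartheta>0$ and $0\le\kappa'\ne\kappa$. If $|m_u-a|\le\vartheta e^{-\kappa'(u-s)}$ for $u\in[s,t]$, then
\begin{equation}\label{eq:contract}
\|Y_t-a\|_r\le e^{-\kappa(t-s)}\|Y_s-a\|_r+C_{\kappa'}\vartheta e^{-\min\{\kappa,\kappa'\}(t-s)}.
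\end{equation}
\end{lemma}
\begin{proof}
We have $\|R_{s,t}\|_{p,q}=e^{-(\mu+q-p/2)(t-s)}$ and $\mu+q-p/2\ge\kappa$. For $t-s\le1$, the bound on $D_{s,t}$ is the standard moment estimate for a linear equation. Otherwise, split $[s,t]$ into intervals $[s_j,s_{j+1}]$ with lengths in $[1/2,1]$. Then $D_{s,t}=\sum_jA_{s_{j+1},t}D_{s_j,s_{j+1}}$, and the two factors of each term are independent. Hence
\[
\|D_{s,t}\|_{p,q}\le C\sum\nolimits_je^{-\kappa(t-s_j)}\sup\nolimits_{[s_j,s_{j+1}]}|m|.
\]
The pair $(Y-a,m-a)$ solves the same linear equation as $(Y,m)$, so this also proves \eqref{eq:contract}.
\end{proof}

The flow is independent of $Y_0$, so we may first average over $Y_0$ with the flow held fixed.

\begin{lemma}\label{lem:avg}
Let $R>0$, $U\in SO(d)$, $a\in\R^d$ and $z=\ve/R$. Then
\[
\E\chi(RUY_0+a)\le C\min\{1,z\langle a\rangle\}^d,\qquad \E w_0(RUY_0)\ge c\min\{1,z\}^d.
\]
If $|\psi(y)|\le Ce^{-c|y|^2}$, then also $\big|\E\psi(RUY_0+a)-\rho_0(0)z^d\int\psi\big|\le C(z\langle a\rangle)^{d+b}$.
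\end{lemma}
\begin{proof}
Note that $RY_0=\X_0/z$. Choose $r_0$ so that the density of $\rho_0$ lies between two positive constants, and satisfies the H\"older bound, on $\{|x|<r_0\}$. The lower bound follows by restricting to $|\X_0|\le z$. The two upper bounds are trivial if $z\langle a\rangle\ge r_0/2$. Otherwise $|Ux/z+a|\ge|x|/(2z)$ for $|x|\ge r_0$. This region then contributes $O(z^{d+1})$ to both expectations and to $z^d\int\psi=\int\psi(Ux/z+a)\,dx$. On $\{|x|<r_0\}$ substitute $y=Ux/z+a$, and use $|\rho_0(x)-\rho_0(0)|\le Cz^b|y-a|^b$.
\end{proof}

\section{Evolution of the Consensus Point}\label{sec:evol}

The population reaches the Laplace scale at about the time $t_*=L/\mu$. We follow $m_t$ up to a later time $T$, and treat an initial layer $[0,t_0]$ separately. Set
\[
t_0=\frac{bL}{2(\mu+d+1)},\qquad T=t_*+\frac{2L}\kappa,
\]
and define $\zeta\in(0,b/4)$ by $e^{-\nu t_0}=\ve^\zeta$. We use the notation
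\[
\bar m_t=\sup\nolimits_{s\le t}|m_s|,\qquad m_t^*=\sup\nolimits_{s\le t}e^{-\nu(t-s)}|m_s|,\qquad \phi(y)=y\,w_0(y).
\]

\begin{lemma}\label{lem:early}
We have $\bar m_{t_0}\le\ve^{2\zeta}$.
\end{lemma}
\begin{proof}
Let $t\le t_0$, and suppose that $t=0$ or $\bar m_t\le1$. Recall that $\E(\ve/R_t)^q=\ve^qe^{(q\mu+q^2/2)t}$, and put $Z=\E(\ve/R_t)^d\ge\ve^d$. Lemma~\ref{lem:mom} with $p=q=d+b$ gives
\[
\E(\ve\langle D_t\rangle/R_t)^{d+b}\le C\,\E(\ve/R_t)^{d+b}=CZ\ve^be^{b(\mu+d+b/2)t}\le CZ\ve^{b/2}.
\]
We also have $\E|Y_t|\le C/\ve$ and $\int\phi=0$. By Lemma~\ref{lem:avg} and \eqref{eq:w}, it follows that $\E w(Y_t)\ge cZ$ and $|\E[Y_tw(Y_t)]|\le CZ\ve^{b/2}$. Thus $|m_t|\le C\ve^{b/2}\le\ve^{2\zeta}$, and the claim follows by continuity.
\end{proof}

\subsection{A Volterra equation}
Let $q_t=\min\{d,(L/t-\mu)^+\}$, extended by $d$ at $t=0$. This function of $t$ is Lipschitz with constant $C/L$. When $t$ is fixed we write $q=q_t$. Let $\hat Y_0$ be the image of $Y_0$ under an independent Haar distributed rotation, and put
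\begin{gather*}
\hat Y_t=R_t\hat Y_0,\qquad S_t=\E w_0(\hat Y_t),\qquad Z_t=\E(\ve/R_t)^{q}\ge\ve^d,\\
\Theta_t=\min\{1,\ve/R_t\}^d,\qquad Q=-B_t/t,\qquad \delta=L^{-9/20}.
\end{gather*}
For every real $q$, the variable $Q$ is normal under $\PP^q$, with mean $q$ and variance $1/t$. Completing the square gives
\begin{equation}\label{eq:shift}
\E^q\big[\varphi(Q+\tau/t)\,e^{-Q\tau-\tau^2/(2t)}\big]=e^{-q\tau}\,\E^q\varphi(Q).
\end{equation}

\begin{lemma}\label{lem:tilt}
For $t\in[t_0,T]$ we have $c\,\E\Theta_t\le S_t\le CZ_t\le CL^{1/2}S_t$. Moreover, for $\varphi\ge0$ and $j=0,1,2$,
\begin{equation}\label{eq:tilt}
\E[\Theta_t\varphi(Q)]\le CL^{1/2}S_t\,\E^q\varphi(Q),\qquad \E[\Theta_t|Q-q|^j]\le C\delta^jS_t.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:avg}, $S_t$ is comparable to $\E\Theta_t$, and $\Theta_t\le(\ve/R_t)^q$. With $V=\log(\ve/R_t)$ we have $\E\Theta_t=Z_t\,\E^q\min\{e^{-qV},e^{(d-q)V}\}$. Under $\PP^q$ the variable $V$ is normal, with variance $t$ and mean $(\mu+q)t-L$. If $0<q<d$, the mean is zero and the last expectation is at least $ct^{-1/2}$. If $q=0$ or $q=d$, the minimum equals $1$ with probability at least $1/2$. This proves the first assertion and the first bound in \eqref{eq:tilt}. For the second bound, split at $|Q-q|=\delta$ and use $\PP^q(|Q-q|>\delta)\le2e^{-cL^{1/10}}$.
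\end{proof}

We now define
\begin{gather*}
G(x,\tau)=(\ell+x+\tau/t)\,e^{-(\ell+x)\tau-\tau^2/(2t)},\qquad J_i(R)=\E\,\partial_i\phi_i(R\hat Y_0),\\
k_i(t,\tau)=\frac{\E[J_i(R_t)G(Q,\tau)]}{S_t},\qquad F_t=\frac{\E\phi(A_tY_0)}{S_t},\qquad g_t=\frac{\E[\hat Y_tw_1(\hat Y_t)]}{S_t}.
\end{gather*}
These quantities do not depend on $m$. The Haar average of the odd function $\phi$ vanishes. Hence \eqref{eq:mix} and Lemma~\ref{lem:avg} give
\begin{equation}\label{eq:Fg}
|J_i(R_t)|\le C\Theta_t,\qquad |F_t|\le Ce^{-\nu t},\qquad |g_t|\le C.
\end{equation}

\begin{proposition}\label{prop:volt}
Let $\zeta_1=(r-1)\zeta/4$. If $t\in[t_0,T]$ and $\bar m_t\le\ve^{\zeta/2}$, then for $i=1,\dots,d$
\begin{equation}\label{eq:volt}
m_t^i=\int_0^tk_i(t,\tau)\,m^i_{t-\tau}\,d\tau+F_t^i+\ve g_t^i+O\big(\ve^{\zeta_1}(m_t^*+e^{-\nu t}+\ve)\big).
\end{equation}
\end{proposition}
\begin{proof}
{\bf\em Step 1:} We linearize $\E\phi(Y_t)$ with respect to $m$. Let $n=\lceil t\rceil$ and $s_j=jt/n$. For $0\le j<n$ put $\phi_j(y)=\E\phi(U_{s_{j+1},t}\,y)$. By \eqref{eq:mix} and oddness,
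\[
|\nabla\phi_j|+|\nabla^2\phi_j|\le Ce^{-\nu(t-s_j)}\chi.
\]
Define
\[
y_j=R_tU_{s_{j+1}}Y_0,\qquad u_j=R_{s_{j+1},t}A_{s_j,s_{j+1}}D_{s_j},\qquad v_j=R_{s_{j+1},t}D_{s_j,s_{j+1}}.
\]
These vectors are independent of $U_{s_{j+1},t}$. Telescoping the numbers $\E\phi(A_{s_j,t}Y_{s_j})$, and decomposing $D_t$ as in the proof of Lemma~\ref{lem:mom}, we find
\begin{align}
\E\phi(Y_t)-\E\phi(A_tY_0)&=\sum\nolimits_j\E[\phi_j(y_j+u_j+v_j)-\phi_j(y_j+u_j)],\label{eq:tel}\\
\E[\nabla\phi(A_tY_0)D_t]&=\sum\nolimits_j\E[\nabla\phi_j(y_j)v_j].\label{eq:lin}
\end{align}
Let $\Gamma_j(a)$ be the average of $\phi_j(y_j+a)$ over $Y_0$. By Lemma~\ref{lem:avg}, its first and second derivatives are bounded by $Ce^{-\nu(t-s_j)}(\ve/R_t)^q\langle a\rangle^q$. Since $1<r\le2$, we deduce
\[
|\nabla\Gamma_j(a)-\nabla\Gamma_j(0)|\le Ce^{-\nu(t-s_j)}(\ve/R_t)^q\big(|a|^{r-1}+|a|^{r+q-1}\big).
\]
By H\"older's inequality under $\PP^q$, the $j$th terms of \eqref{eq:tel} and \eqref{eq:lin} differ by at most
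\[
Ce^{-\nu(t-s_j)}Z_t\sum\nolimits_{p\in\{r,r+q\}}\|v_j\|_{p,q}\big(\|u_j\|_{p,q}+\|v_j\|_{p,q}\big)^{p-1}.
\]
Lemma~\ref{lem:mom} gives $\|u_j\|_{p,q}\le C\bar m_t$ and $\|v_j\|_{p,q}\le Ce^{-\kappa(t-s_j)}\sup_{[s_j,s_{j+1}]}|m|$. The last supremum is at most $e^{\nu(t-s_j)}m_t^*$. Summing over $j$, we see that the left-hand sides of \eqref{eq:tel} and \eqref{eq:lin} differ by $O(Z_t\bar m_t^{r-1}m_t^*)$.

{\bf\em Step 2:} We replace $Y_0$ by $\hat Y_0$ in \eqref{eq:lin}. In the $j$th term, $y_j=R_tU_{s_j,s_{j+1}}U_{s_j}Y_0$, and $U_{s_j}$ is independent of the other factors and of $v_j$. The replacement amounts to giving $U_{s_j}$ the Haar distribution. By \eqref{eq:mix} and Lemma~\ref{lem:avg}, this changes the term by at most $Ce^{-\nu s_j}e^{-\nu(t-s_j)}Z_t\|v_j\|_{1,q}$. The total change is $O(Z_te^{-\nu t}\bar m_t)$.

{\bf\em Step 3:} We compute the resulting term. Given the flow, $A_t\hat Y_0$ is distributed as $R_t\hat Y_0$. The off-diagonal entries of $\nabla\phi$ have zero spherical means. Hence the $i$th component of $\E[\nabla\phi(A_t\hat Y_0)D_t]$ is $\E[J_i(R_t)D_t^i]$. For every real $q'$, taking expectations in the equation for $D$ and using \eqref{eq:shift} gives
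\[
\E^{q'}D_t=\int_0^t(\ell+q')e^{-(\ell+q')\tau}m_{t-\tau}\,d\tau=\E^{q'}\int_0^tG(Q,\tau)\,m_{t-\tau}\,d\tau.
\]
The density of $\PP^{q'}$ is a multiple of $e^{-q'B_t}$. By uniqueness of the two-sided Laplace transform, $\E[D_t\,|\,B_t]=\int_0^tG(Q,\tau)m_{t-\tau}\,d\tau$. Therefore
\[
\E[J_i(R_t)D_t^i]=S_t\int_0^tk_i(t,\tau)\,m^i_{t-\tau}\,d\tau.
\]

{\bf\em Step 4:} Let $\psi$ be a fixed Schwartz function. By Lemmas~\ref{lem:mom} and \ref{lem:avg} and by \eqref{eq:mix},
\[
|\E\psi(Y_t)-\E\psi(\hat Y_t)|\le CZ_t\big(\E^q[|D_t|\langle D_t\rangle^q]+e^{-\nu t}\big)\le CZ_t\ve^{\zeta/2}.
\]
Together with \eqref{eq:w}, $\E|Y_t|\le C/\ve$ and $Z_t\ge\ve^d$, this yields
\[
\E w(Y_t)=S_t+O(Z_t\ve^{\zeta/2}),\qquad \E[Y_tw(Y_t)]=\E\phi(Y_t)+\ve S_tg_t+O(Z_t\ve^{1+\zeta/2}).
\]
Insert these expressions and Steps 1--3 into \eqref{eq:Y}, and divide by $S_t\ge cL^{-1/2}Z_t$.
\end{proof}

\subsection{Estimates for the kernel}
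Put $\hat\beta_i(t)=h_i\E[(\hat Y_t^i)^2w_0(\hat Y_t)]/S_t\ge0$, so that $\E J_i(R_t)=(1-\hat\beta_i(t))S_t$.

\begin{lemma}\label{lem:ker}
The following hold uniformly for $t\in[t_0,T]$.
\begin{enumerate}
\item[(a)] $\hat\beta_i(t)=\beta_i(q)+O(\delta)$.
\item[(b)] $|k_i(t,\tau)|\le CL^{1/2}e^{-\ell\tau}$ for all $\tau\in[0,t]$, and
\[
k_i(t,\tau)=(\ell+q)e^{-(\ell+q)\tau}\big(1-\beta_i(q)+O(L^{-1/5})\big)\quad\text{for }\tau\le L^{1/4}.
\]
\item[(c)] $\int_0^tk_i\,d\tau=1-\hat\beta_i(t)+O(L^{-2})$ and $\int_0^t|k_i|\,d\tau\le\max\{2/3,\,1-\hat\beta_i(t)+CL^{-2}\}$.
\item[(d)] $|g_t^i-\xi_i\hat\beta_i(t)|$ is at most $C(q+\delta)^2$, and at most $L^{-2}$ if $t\ge t_*+L^{3/5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar\psi(u)$ denote the mean of a function $\psi$ over the sphere of radius $e^u$, and let $V=\log|\hat Y_t|=\log|Y_0|-\mu t+B_t$. Then $\E\psi(\hat Y_t)=\E\bar\psi(V)$. Gaussian integration by parts gives
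\[
\E\Psi'(V)=-\E[\Psi(V)Q],\qquad \E\Psi''(V)=\E[\Psi(V)(Q^2-1/t)].
\]
We apply this to functions with $|\Psi(u)|\le C\langle e^u\rangle^{-d-1}$. For these, the average of $|\Psi(V)|$ over $Y_0$ is at most $C\Theta_t$ by Lemma~\ref{lem:avg}.

(a) Take $\psi=(h_iy_i^2-\beta_i(q))w_0$ and $\Psi(u)=-\int_u^\infty e^{q(v-u)}\bar\psi(v)\,dv$, so that $\Psi'+q\Psi=\bar\psi$. The required decay for $u\ge0$ is clear. We have $|\bar\psi(v)|\le C(e^{2v}+q)$, so $\Psi$ is bounded if $q=0$. If $q>0$, then $\int_\R e^{qv}\bar\psi\,dv=0$ by \eqref{eq:beta}. Thus $\Psi(u)=\int_{-\infty}^ue^{q(v-u)}\bar\psi\,dv$, which is bounded for $u\le0$, uniformly in $q$. By \eqref{eq:tilt}, $\E\psi(\hat Y_t)=\E[\Psi(V)(q-Q)]=O(\delta S_t)$.

(b) By \eqref{eq:Fg}, \eqref{eq:tilt} and \eqref{eq:shift}, we have $|k_i|\le CL^{1/2}e^{-(\ell+q)\tau}\E^q|\ell+Q|$. Now let $\tau\le L^{1/4}$, so that $\tau/t\le\delta/2$. The same three formulas bound the contribution of $\{|Q-q|>\delta\}$ to $k_i$ by $L^{-2}e^{-(\ell+q)\tau}$. On the complementary event, $G(Q,\tau)=(\ell+q)e^{-(\ell+q)\tau}(1+O(L^{-1/5}))$. We conclude with (a) and \eqref{eq:tilt}.

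(c) We have $\int_0^tG(Q,\tau)\,d\tau=1-e^{-(\ell+Q)t-t/2}$. By \eqref{eq:tilt} and \eqref{eq:shift}, the exponential contributes $O(L^{1/2}e^{-\ell t})$. This proves the first claim. If $\beta_i(q)\le1/2$, then (b) shows that $k_i\ge0$ for $\tau\le L^{1/4}$, and that the remaining integral of $|k_i|$ is $O(L^{-2})$. If $\beta_i(q)>1/2$, then (b) gives $\int|k_i|\,d\tau\le1/2+o(1)$.

(d) Take $\psi=y_iw_1-\xi_ih_iy_i^2w_0$. Then $\bar\psi(u)=O(e^{2u})$, and $\int_\R\bar\psi\,du=0$ by the definition of $\xi_i$. Integrating twice from $+\infty$ therefore gives a bounded function $\Psi$ with $\Psi''=\bar\psi$ and the required decay. By \eqref{eq:tilt},
\[
|\E\psi(\hat Y_t)|\le C\,\E[\Theta_t(Q^2+1/t)]\le C(q+\delta)^2S_t.
\]
If $t\ge t_*+L^{3/5}$, then $R_t/\ve\le e^{-\mu L^{3/5}/2}$ outside an event of probability at most $e^{-cL^{1/5}}$. Since $|\psi(y)|\le C\min\{1,|y|^2\}$ and $S_t\ge cL^{-1/2}$ at these times, the second claim follows.
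\end{proof}

\subsection{Barriers}
Define
\[
\Phi(t)=\exp\Big(-\int_0^t\Lambda(q_s)\,ds\Big),\qquad \Phi_\pm(t)=\Phi(t)e^{\pm\eta t},
\]
where $\eta>0$ is fixed and so small that $\eta\le(\ell-\nu)/2$ and $\eta T\le\zeta L/4$. Note that $T/L$ is a constant. From now on the threshold for $\alpha$ may depend on $\eta$. The function $\Phi$ is nonincreasing, and $\Phi(t-\tau)\le e^{\nu\tau}\Phi(t)$. The substitution $s=L/(\mu+q)$ shows that
\[
\Phi(t)=e^{-\nu t}\ \text{ for }t\le t_1:=\frac L{\mu+q_0},\qquad\quad \Phi(t)=\ve^\gamma\ \text{ for }t\ge t_*.
\]
Since $\Lambda$ is uniformly continuous and $q_t$ varies slowly, we have
\begin{equation}\label{eq:slow}
\Phi_\pm(t-\tau)/\Phi_\pm(t)=e^{(\Lambda(q_t)\mp\eta)\tau}+o(1)
\end{equation}
as $\alpha\to\infty$, uniformly for $t\in[t_0,T]$ and bounded $\tau$.

\begin{lemma}\label{lem:bar}
There are a constant $c_\eta\in(0,1)$ and a continuous function $N\colon[0,T]\to[0,C]$ with $N(T)\le CL^{-1/10}$ such that, for $t\in[t_0,T]$ and all $i$,
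\begin{align}
\int_0^t|k_i(t,\tau)|\,\Phi_+(t-\tau)\,d\tau&\le(1-c_\eta)\Phi_+(t),\label{eq:bar1}\\
N(t)-\int_0^t|k_i(t,\tau)|\,N(t-\tau)\,d\tau&\ge e_i(t)+L^{-2},\label{eq:bar2}
\end{align}
where $e_i(t)=\big|g_t^i-\xi_i\big(1-\int_0^tk_i\,d\tau\big)\big|$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ker}(b), \eqref{eq:slow} and $\ell>\nu$, the left-hand side of \eqref{eq:bar1} divided by $\Phi_+(t)$ equals
\[
\frac{(\ell+q)(1-\beta_i(q))}{\ell+q-\Lambda(q)+\eta}+o(1).
\]
The numerator is at most $\ell+q-\Lambda(q)$ by Lemma~\ref{lem:beta}. This proves \eqref{eq:bar1}.

Let $\mathcal I=[t_*-2L^{3/5},t_*+2L^{3/5}]$ and
\[
N(t)=C_1q_t+L^{-3/2}t+L^{-7/10}\,|[0,t]\cap\mathcal I|.
\]
Write the left-hand side of \eqref{eq:bar2} as
\[
\Big(1-\int_0^t|k_i|\,d\tau\Big)N(t)+\int_0^t|k_i|\,\big(N(t)-N(t-\tau)\big)\,d\tau.
\]
The last two terms of $N$ are nondecreasing. The first contributes at least $-CC_1/L$ to the second integral, because $\int\tau|k_i|\,d\tau\le C$. We use Lemma~\ref{lem:ker} in three cases.

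If $t\le t_*-L^{3/5}$, then $q\ge cL^{-2/5}$, which is much larger than $\delta$. Hence $1-\int|k_i|\,d\tau\ge cq$ and $e_i+L^{-2}\le Cq^2$. The expression above is at least $C_1(cq^2-C/L)$, which suffices once $C_1$ is fixed large enough.

If $|t-t_*|\le L^{3/5}$, then $q\le CL^{-2/5}$, so $e_i\le CL^{-4/5}$ and $\int_0^1\tau|k_i|\,d\tau\ge c$. The expression is at least $cL^{-7/10}-C/L$.

If $t\ge t_*+L^{3/5}$, then $e_i\le CL^{-2}$, again $\int_0^1\tau|k_i|\,d\tau\ge c$, and $q_{t-\tau}=0$ for $\tau\le L^{3/5}$. The expression is at least $cL^{-3/2}-CL^{-2}$.
\end{proof}

\begin{proposition}\label{prop:up}
For $t\in[0,T]$ and all $i$,
\begin{equation}\label{eq:up}
|m_t^i-\ve\xi_i|<\Phi_+(t)+\ve N(t).
\end{equation}
Moreover, $\bar m_T\le\ve^{\zeta/2}$ and $m_t^*\le C(\Phi_+(t)+\ve)$.
\end{proposition}
\begin{proof}
On $[0,t_0]$ we have $\Phi_+\ge\ve^\zeta$, so \eqref{eq:up} follows from Lemma~\ref{lem:early}. Suppose that $t\in(t_0,T]$ is the first time at which equality holds for some $i$. For $s\in[t_0,t]$ we have $|m_s|\le C(\ve^\zeta e^{\eta T}+\ve)\le\ve^{\zeta/2}$, so Proposition~\ref{prop:volt} applies. Also $m_t^*\le C(\Phi_+(t)+\ve)$, and $e^{-\nu t}\le e^{-\eta t_0}\Phi_+(t)$. Subtract $\ve\xi_i$ from \eqref{eq:volt}, and use \eqref{eq:Fg} and Lemma~\ref{lem:bar}. This gives
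\[
|m_t^i-\ve\xi_i|\le(1-c_\eta+o(1))\Phi_+(t)+\ve\big(N(t)-L^{-2}+C\ve^{\zeta_1}\big),
\]
which contradicts the choice of $t$. The other two bounds follow from \eqref{eq:up} as above.
\end{proof}

\section{Large Time Behavior and Consensus Formation}\label{sec:large}

The theorems of this section are stated in the original variables. The lemmas and proofs use the rescaled ones.

\subsection{Concentration estimate}
We first show that the limit point exists. Here $W_r$ is the Wasserstein distance of order $r$.

\begin{theorem}\label{thm:conc}
Let Assumption~\ref{ass} hold, and let $r\in(1,2]$ satisfy $2\lambda>(d+r-2)\sigma^2$. There are $\alpha_0,c,C>0$ with the following property. For $\alpha\ge\alpha_0$, the point $m_f[\rho_t]$ converges to some $\tilde x_\alpha$ as $t\to\infty$, and
\[
c\,e^{-(\lambda-(d+r-2)\sigma^2/2)t}\le W_r(\rho_t,\delta_{\tilde x_\alpha})\le C\,e^{-(\lambda-(d+r-2)\sigma^2/2)t}\qquad\text{for all }t\ge0.
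\]
\end{theorem}

The proof rests on the fact that a population narrower than the Laplace scale hardly moves. As in \cite{CCTT}, we show that the velocity of the mean is integrable in time.

\begin{lemma}\label{lem:late}
There is $\vartheta_0>0$ such that, if $\|Y_s\|_r\le\vartheta\le\vartheta_0$ for some $s$, then $m_t$ converges to a point $\tilde y$ with
\[
|\tilde y|\le C\vartheta,\qquad |\tilde y-m_s|\le C\vartheta^r,\qquad \|Y_t-\tilde y\|_r\le C\vartheta e^{-\kappa(t-s)}\quad\text{for }t\ge s.
\]
\end{lemma}
\begin{proof}
Let $M_t=\E Y_t$, so that $\dot M_t=\ell(m_t-M_t)$. If $\|Y_t\|_r\le1$, then $\E w(Y_t)\ge c$ and $|w(y)-w(M_t)|\le C|y-M_t|^{r-1}$ for all $y$. Consequently
\begin{equation}\label{eq:mM}
|m_t-M_t|=\frac{|\E[(Y_t-M_t)(w(Y_t)-w(M_t))]|}{\E w(Y_t)}\le C\|Y_t-M_t\|_r^r.
\end{equation}
Fix $\kappa'\in(\kappa/r,\kappa)$. For small $\vartheta_0$, the inequality $|m_u-M_u|\le\vartheta e^{-\kappa'(u-s)}$ holds strictly at $u=s$. Suppose that it holds on $[s,t]$. Then $|M_t|\le C\vartheta$, and $|m_u-M_t|\le C\vartheta e^{-\kappa'(u-s)}$ on $[s,t]$. Estimate \eqref{eq:contract} with $a=M_t$ gives $\|Y_t-M_t\|_r\le C\vartheta e^{-\kappa'(t-s)}$. So \eqref{eq:mM} applies and yields
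\[
|m_t-M_t|\le C\vartheta^re^{-r\kappa'(t-s)}.
\]
For small $\vartheta_0$ this strictly improves the hypothesis, and so it holds for all $t\ge s$. Thus $M_t$ has a limit $\tilde y$, and $|m_t-\tilde y|\le C\vartheta^re^{-r\kappa'(t-s)}$. Finally, apply \eqref{eq:contract} with $a=\tilde y$ and the rate $r\kappa'>\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Proposition~\ref{prop:up} and \eqref{eq:contract} give
\begin{equation}\label{eq:norm}
\|Y_t\|_r\le C\ve^{-1}e^{-\kappa t}+C\ve^{\zeta/2}\qquad\text{for }t\le T.
\end{equation}
Hence $\|Y_s\|_r\le\vartheta_0$ at a time $s=L/\kappa+O(1)\le T$, and Lemma~\ref{lem:late} provides $\tilde y$. Set $\tilde x_\alpha=\ve\tilde y$. The bound $\ve\|Y_t-\tilde y\|_r\le Ce^{-\kappa t}$ follows from the lemma for $t\ge s$, and from \eqref{eq:norm} for $t\le s$. Conversely, conditioning on the flow in \eqref{eq:flow} gives
\begin{equation}\label{eq:lowW}
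\ve\|Y_t-\tilde y\|_r\ge\|R_t\|_r\inf\nolimits_a\|\X_0-a\|_r=c\,e^{-\kappa t}.
\end{equation}
It remains to note that $\kappa\sigma^2=\lambda-(d+r-2)\sigma^2/2$.
\end{proof}

\begin{remark}
The argument for \eqref{eq:lowW} is valid for all parameters and for $r=1$. It shows that $\rho_t$ cannot converge to a Dirac mass in $W_1$ if $2\lambda\le(d-1)\sigma^2$. Our condition on the noise is therefore necessary for consensus in $W_1$. We do not study weaker forms of consensus beyond it.
\end{remark}

\subsection{Approximate global minimizer}
For the lower bound we need data that are asymmetric in the direction in which $f$ is flattest:
\begin{equation}\label{A}\tag{A}
\left\{\ \parbox{0.8\textwidth}{$\rho_0$ has a density on $\R^d$ that is nonincreasing along every ray from $x_*$, and the function $s\mapsto\int_{\Sp}\theta_1\,\rho_0(x_*+s\theta)\,d\theta$ on $(0,\infty)$ is nonnegative and not almost everywhere zero.}\right.
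\end{equation}
By reflection, \eqref{A} holds for the uniform distribution on any ball that contains $x_*$ in its interior and whose center has a larger first coordinate than $x_*$. The orientation of the first axis is arbitrary, so only centers on one hyperplane are excluded.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\xi$ and $\gamma$ be given by \eqref{eq:beta} and \eqref{eq:gamma}. Then the following hold as $\alpha\to\infty$.
\begin{enumerate}
\item If $\gamma>1$, then $\tilde x_\alpha=x_*+\xi/\alpha+o(1/\alpha)$.
\item If $\gamma\le1$, then $|\tilde x_\alpha-x_*|\le\alpha^{-(1+\gamma)/2+o(1)}$.
\item If $\gamma<1$ and \eqref{A} holds, then $|\tilde x_\alpha-x_*|=\alpha^{-(1+\gamma)/2+o(1)}$.
\end{enumerate}
\end{theorem}

The third assertion requires a counterpart to Proposition~\ref{prop:up}.

\begin{lemma}\label{lem:low}
If $\gamma<1$ and \eqref{A} holds, then $m_T^1\ge\frac12\ve^\gamma e^{-\eta T}$, provided that $\eta$ is small enough.
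\end{lemma}
\begin{proof}
Throughout, $t\in[t_0,T]$, and $x^\pm$ denote positive and negative parts.

{\bf\em Step 1:} The kernel is almost nonnegative. By \eqref{A}, the law of $\hat Y_0$ is a mixture of uniform distributions on centered balls. The integral of $\partial_1\phi_1$ over such a ball equals the integral of $y_1^2w_0/|y|$ over its boundary. Hence $J_1\ge0$. Now \eqref{eq:tilt} and \eqref{eq:shift} give
\[
k_1^-(t,\tau)\le CL^{1/2}e^{-\ell\tau}\,\E^q(\ell+Q)^-\le\ve^ce^{-\ell\tau}.
\]

{\bf\em Step 2:} The forcing is almost nonnegative. On each sphere, $U$ acts as the Brownian motion generated by $\frac12\Delta_{\Sp}$, whose first two nonzero eigenvalues are $-\nu$ and $-d$. Expanding in spherical harmonics, we obtain
\[
\E\phi_1(U_ty)=e^{-\nu t}\,\frac{y_1}{|y|}\,\psi(|y|)+O(e^{-dt}\chi(y)),
\]
where $\psi(s)>0$ is the mean of $ds\,\theta_1^2w_0(s\theta)$ over $\theta\in\Sp$. Put $y=R_tY_0$ and average over $Y_0$. By \eqref{A}, the coefficient of $e^{-\nu t}$ is then nonnegative, and it is at least $c$ on the event $|\log(\ve/R_t)|\le1$. If $0<q_t<d$, this event has probability at least $cL^{-1/2}Z_t$, as in the proof of Lemma~\ref{lem:tilt}. Since $S_t\le CZ_t$, we conclude that
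\[
F_t^1\ge-Ce^{-dt}\ \text{ for all }t,\qquad F_t^1\ge cL^{-1/2}e^{-\nu t}\ \text{ if }0<q_t<d.
\]
Note that $\ve\le\ve^{1-\gamma}\Phi(t)$, and hence $m_t^*\le C\Phi_+(t)$. By Steps 1 and 2 and Propositions~\ref{prop:volt} and \ref{prop:up}, there is $\zeta_2\in(0,\zeta)$, independent of $\eta$, such that
\begin{equation}\label{eq:super}
m_t^1\ge\int_0^tk_1^+(t,\tau)\,m^1_{t-\tau}\,d\tau+(F_t^1)^+-\ve^{\zeta_2}\Phi_+(t).
\end{equation}

{\bf\em Step 3:} We construct a subsolution. For $t\ge t_1$ we have $(\ell+q)(1-\beta_1(q))=\ell+q-\Lambda(q)=:a$, and $a\in[\ell-\nu,\ell+d]$. By Lemma~\ref{lem:ker}(b) and \eqref{eq:slow},
\[
\int_0^{\tau_0}k_1^+(t,\tau)\,\frac{\Phi_-(t-\tau)}{\Phi_-(t)}\,d\tau=\int_0^{\tau_0}ae^{-(a-\eta)\tau}d\tau+o(1)\ge1
\]
for a sufficiently large constant $\tau_0=\tau_0(\eta)$. For $t\in[t_1-\tau_0,t_1]$ we have $0<q_t<d$, and so $\Phi_-(t)=e^{-(\nu+\eta)t}\le F_t^1$. Therefore $n_t=\Phi_-(t)\mathbf 1_{\{t\ge t_1-\tau_0\}}$ satisfies
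\begin{equation}\label{eq:sub}
n_t\le\int_0^tk_1^+(t,\tau)\,n_{t-\tau}\,d\tau+(F_t^1)^+\qquad\text{on }[t_0,T].
\end{equation}

{\bf\em Step 4:} Let $K=\sup_{[0,T]}(n-m^1)^+/\Phi_+$, which is finite. On $[0,t_0]$ the quotient is at most $\ve^\zeta$ by Lemma~\ref{lem:early}. On $[t_0,T]$ it is at most $(1-c_\eta)K+\ve^{\zeta_2}$ by \eqref{eq:super}, \eqref{eq:sub} and \eqref{eq:bar1}. Thus $K\le\ve^{\zeta_2}/c_\eta$, and
\[
m_T^1\ge\ve^\gamma\big(e^{-\eta T}-c_\eta^{-1}\ve^{\zeta_2}e^{\eta T}\big).
\]
This proves the lemma if $\eta T\le\zeta_2L/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma'=\min\{\gamma,1\}$. By Proposition~\ref{prop:up}, we have $|m_t|\le C\ve^{\gamma'}e^{\eta T}$ on $[t_*,T]$. Also $\|Y_{t_*}\|_r\le C/\ve$ by \eqref{eq:norm}, and $e^{-\kappa(T-t_*)}=\ve^2$. Hence \eqref{eq:contract} gives $\|Y_T\|_r\le C\ve^{\gamma'}e^{\eta T}$. We apply Lemma~\ref{lem:late} at time $T$. As $r>1$, for small $\eta$ we obtain
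\[
|\tilde y-m_T|\le C\big(\ve^{\gamma'}e^{\eta T}\big)^r=o\big(\ve^{\gamma'}e^{-\eta T}\big).
\]
Combining this with \eqref{eq:up} at $t=T$, we find
\[
|\tilde y-\ve\xi|\le C\ve^\gamma e^{\eta T}+o(\ve).
\]
Under the hypotheses of (3), Lemma~\ref{lem:low} also gives $|\tilde y|\ge\frac14\ve^\gamma e^{-\eta T}$. Now $\tilde x_\alpha-x_*=\ve\tilde y$ and $\ve=\alpha^{-1/2}$, while $e^{\eta T}=\ve^{-\eta T/L}$ with $T/L$ constant and $\eta$ arbitrarily small. All three assertions follow.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:beta}, for every admissible cost function we have
\[
\frac{(d-1)\sigma^2}{2\lambda+(d+2)\sigma^2}\le\gamma\le\frac{(d-1)\sigma^2}{2\lambda-(d-2)\sigma^2}.
\]
The gain over the Laplace scale is thus due to the noise, and it disappears as $\sigma^2/\lambda\to0$. In terms of the cost, Theorem~\ref{thm:main} gives $f(\tilde x_\alpha)-f(x_*)\le\alpha^{-1-\min\{\gamma,1\}+o(1)}$.
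\end{remark}

\begin{remark}
If $H=hI_d$, then $\beta_i(q)=q/d$ on $[0,d]$ and $q_0(q_0+\ell)=d(d-1)/2$. In this case
\[
\gamma=\frac{d-1}{2(\mu+q_0)}+\frac1d\int_0^{q_0}\frac{q(q+\ell)}{(\mu+q)^2}\,dq,\qquad \xi=-\frac{\nabla\Delta f(x_*)}{(d+2)h^2}.
\]
For $d=2$ and $2\lambda=3\sigma^2$ we get $\gamma=\frac12-\frac34\log\frac43\approx0.28$. For $d=10$ and $2\lambda=11\sigma^2$ we get $\gamma=\frac9{10}+\frac12\log2\approx1.25$. In the second example the limit point is
\[
\tilde x_\alpha=x_*-\frac{\nabla\Delta f(x_*)}{12h^2\alpha}+o\Big(\frac1\alpha\Big)
\]
for every admissible initial distribution.
\end{remark}

\end{document}
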